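\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\OPT}{OPT}

\title{An Eckart--Young theorem for dictionary learning\\ with too few atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a dictionary with $m$ atoms can sparsely represent signals generated by a larger dictionary $\Phi\in\R^{d\times K}$. If the atoms of $\Phi$ are drawn uniformly from the sphere and all sparsity levels are at most of order $\eta^3d/\log K$, then with high probability every sparse factorisation of $\Phi X$ with $m$ atoms has squared error at least $(1-\eta)\sum_{i>(1+\eta)m}\sigma_i(X)^2$. This holds simultaneously for all sparse coefficient matrices $X$ and all competing dictionaries, however ill-conditioned, and $m$ may be far larger than $d$. For uncorrelated coefficients with regularly decaying energies, such as power laws, the optimal error is therefore the energy of all but the $m$ leading atoms, up to a factor $1+O(\eta)$. We then show that the Method of Optimal Directions (MOD) and Online Dictionary Learning (ODL) attain this error, up to a factor close to one, in logarithmically many iterations. This second result is local. It concerns the non-uniform signal model of Ruetz and Schnass, under their type of conditions on $\Phi$, with thresholding at a fixed level, fresh signals in each iteration and an initialisation near the $m$ most frequent atoms. The missing atoms may carry most of the signal energy.
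\end{abstract}

\noindent\textbf{Keywords:} dictionary learning; sparse matrix factorisation; Eckart--Young theorem; MOD; ODL; partial convergence; non-uniform support distribution; volume sampling; scaling law

\section{Introduction}

Dictionary learning approximates a data matrix $Y\in\R^{d\times N}$ by the product of a dictionary $\Psi\in\R^{d\times m}$ and a sparse matrix $Z=(z_1,\ldots,z_N)$, \cite{of96}. The classical algorithms MOD, K-SVD and ODL, \cite{mod,ksvd,odl}, alternate between the two factors in the programme
\begin{equation}\label{prog}
\min_{\Psi,Z}\|Y-\Psi Z\|_F^2\qquad\text{s.t.}\qquad\|z_n\|_0\le L
\end{equation}
or in a relaxation of it. Most of the theory assumes that $Y=\Phi X$, where $\Phi$ has $K$ atoms and $X$ has $S$-sparse columns, and that the learner uses $m=K$ and $L=S$. In this setting there are local convergence results, \cite{aajn16}, as well as global algorithms of other types, \cite{agm14,bks15,nw22}. Ruetz and Schnass, \cite{rs23}, proved local convergence of MOD and ODL when the atoms appear with different frequencies. They proposed the convergence of only a part of the atoms as a next step.

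Once the frequencies differ, the assumption $m=K$ is hard to defend. There may be very many rare atoms, and the learned dictionary will usually be too small. This is the normal situation for sparse autoencoders, whose error keeps decreasing with their size, \cite{gao24}. Two questions arise: how large is the minimum of \eqref{prog}, and does alternating minimisation attain it?

Without the sparsity constraint, the Eckart--Young theorem, \cite{ey36}, gives the minimum as $\sum_{i>m}\sigma_i(Y)^2$, which is zero for $m\geq d$. With the constraint, the natural guess is that one should keep the $m$ most frequent atoms and give up the energy of the others. Michaud, Gorton and McGrath, \cite{mgm25}, derive this law assuming that the generating atoms are orthogonal and that each learned atom serves only one of them. An overcomplete dictionary, however, is full of linear dependencies. A competitor can exploit them with nearly dependent atoms and large coefficients, and we will see that it can save a few atoms in this way.

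We know of three lines of rigorous work close to these questions. Peng, Kleinberg and Garg, \cite{pkg26}, consider competitors with the correct sparsity level and a lower restricted isometry bound. They show that near-optimal ones contain every atom whose frequency exceeds a constant multiple of the total frequency of the tail, and that exact representations with sparsity below $2S$ need $K$ atoms. Sitharam, Tarifi and Wang, \cite{stw18}, bound the size of exact dictionaries for generic data by counting dimensions. Finally, $\Phi X$ can be seen as a random projection of $X$. Such projections preserve the cost in \eqref{prog} when $d$ is at least proportional to $m$, \cite{cemmp15,ddwy23}, which excludes overcomplete dictionaries, while for $k$-means a logarithmic dimension suffices, \cite{mmr19}.

\paragraph{Our Contribution}
We prove that for a random generating dictionary and $(S+L)\log K\ll d$, the Eckart--Young bound holds with the singular values of $X$ in place of those of $Y$, up to a factor close to one in the error and in the number of atoms. Nothing is assumed about $X$ and $Z$ apart from sparsity, and nothing at all about $\Psi$. For uncorrelated coefficients with regularly decaying energies the bound is asymptotically attained, which confirms the guess above. To our knowledge this is the first determination of the optimal error, including the leading constant, in the overcomplete and undersized case with nearly linear sparsity.

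We also prove partial convergence of MOD and ODL, in the version of Algorithm~1. Under conditions like those of \cite{rs23}, a good initialisation of any $m<K$ atoms is refined at a geometric rate, although all the other atoms are missing. If the $m$ atoms are the most frequent ones and the lower bound applies, the output is nearly optimal among all dictionaries of its size, including those that may use many more atoms per signal.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1:} MOD and ODL with $m$ atoms, one iteration\\[2pt]
\textbf{Input:} $\Psi\in\R^{d\times m}$ with normalised atoms, signals $Y$, sparsity $S$, level $\gamma$.
\begin{enumerate}[itemsep=0pt,topsep=3pt]
\item For each $n$ set $\hat I_n=\{j:|\ip{\psi_j}{y_n}|\ge\gamma/2\}$. Let $\hat x_n$ equal $\Psi_{\hat I_n}^\dagger y_n$ on $\hat I_n$ and zero elsewhere. If $|\hat I_n|>S$ or $\|\hat x_n\|>2\|y_n\|$, set $\hat x_n=0$.
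\item Compute $Y\hat X^\dagger$ (MOD) or $Y\hat X^*-\Psi\hat X\hat X^*+\Psi\diag(\hat X\hat X^*)$ (ODL).
\item Normalise the columns and output the result.
\end{enumerate}
\end{minipage}}
\end{figure}

\paragraph{Organisation}
Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:model} describes the models and the ideas behind the proofs. Section~\ref{sec:main} states, explains and proves the main results. The four lemmas used there are proved in Appendix~\ref{app:lem}, and the results we quote are collected in Appendix~\ref{app:tech}. Section~\ref{sec:disc} discusses what remains open.

\section{Notation and setting}\label{sec:not}

We write $A^*$ for the transpose, $A^\dagger$ for the pseudo-inverse, $\|A\|$ for the operator norm and $\sigma_i(A)$ for the decreasingly ordered singular values of a matrix. The submatrix of the columns indexed by $I$ is $A_I$, and $[m]=\{1,\ldots,m\}$. The diagonal matrix of a vector $v$ is $D_v$, and $P_V$ is the orthogonal projection onto a subspace $V$. Throughout, $2\le d\le K$, the generating dictionary $\Phi=(\phi_1,\ldots,\phi_K)$ has unit norm atoms, and $\mu(\Phi)=\max_{j\ne k}|\ip{\phi_j}{\phi_k}|$. The letters $c,C$ denote positive universal constants that may change between occurrences.

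For a positive semidefinite $\Sigma$ with eigenvalues $\lambda_1\ge\lambda_2\ge\ldots$ and real $t\geq 0$ we set $\tail_t(\Sigma)=\sum_{i>t}\lambda_i$. We write $s_r(\Sigma)$ for the $r$-th elementary symmetric polynomial of the eigenvalues, with $s_0=1$. It equals the sum of the principal $r\times r$ minors.

An \emph{$(S,L)$-sparse pair} is a pair of random vectors $x\in\R^K$, $z\in\R^m$ with finite second moments such that $\|x\|_0\le S$ and $\|z\|_0\le L$. We think of $x$ as the generating coefficients and of $z$ as the code assigned to $y=\Phi x$ by some method. The part of $x$ that cannot be predicted linearly from $z$ has second moment
\[
\Sigma_{x|z}:=\E[(x-Wz)(x-Wz)^*],\qquad\text{where}\quad W:=\E[xz^*]\,\E[zz^*]^\dagger .
\]
For a given distribution of $x$ we define
\[
\OPT(m,L):=\inf_{\Psi\in\R^{d\times m}}\E\min_{\|z\|_0\le L}\|\Phi x-\Psi z\|^2
\qquad\text{and}\qquad
\tau(t):=\sum_{k>t}\E x_k^2 .
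\]
In these expectations $\Phi$ is fixed.

\section{Probabilistic model}\label{sec:model}

The lower bound needs a model only for the dictionary.

\begin{definition}[Random dictionary]
We call $\Phi$ a random dictionary if its atoms are independent and uniformly distributed on the unit sphere of $\R^d$.
\end{definition}

The convergence result needs a model only for the coefficients, which we take from \cite{rs23}.

\begin{definition}[Signal model]\label{def:sig}
Let $0<p_k\le1/6$ with $\sum_kp_k=S$. The support $I$ is drawn by rejective sampling: each $k\in[K]$ is included independently with probability $p_k$, and we condition on $|I|=S$. The signal is $y=\Phi x$, with $x_k=\pm c_k$ for $k\in I$ and $x_k=0$ otherwise. The magnitudes $c_k\in[\gamma,1]$, where $\gamma>0$, are i.i.d., the signs are uniform, and support, magnitudes and signs are all independent. We set $\pi_k=\P(k\in I)$ and $\beta=\E c_k^2$, so that $\E xx^*=\beta D_\pi$.
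\end{definition}

To see why the singular values of $X$ should matter, fix a code $Z$. The best dictionary for it is the MOD update $\Phi XZ^\dagger$, with residual $\Phi X(\Id-Z^\dagger Z)$. If $Z$ did not depend on $\Phi$, the norm of this residual would be close to that of $X(\Id-Z^\dagger Z)$, to which the classical theorem applies. But $Z$ does depend on $\Phi$, and with arbitrarily many signals it has arbitrarily many degrees of freedom.

We remove this difficulty by selecting only $m+r$ signals. Their codes satisfy $r$ linear relations. The same combinations of the generating coefficients span an $r$-dimensional subspace $V\subseteq\R^K$, and we show that a small error forces $\Phi$ to be small on one such subspace. The restriction of $\Phi$ to $V$ involves $dr$ random variables, whereas $V$ is described by only $(S+L)(m+r)$ parameters. If the first number dominates, a union bound shows that $\Phi$ is small on none of these subspaces.

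For the algorithms, we regard the missing atoms as being estimated by zero and write $y=\Psi x_{[m]}+Qx$ with $Q=\Phi-(\Psi,0)$. The term $Qx$ need not be small. However, it enters the coefficient estimates only through its projection onto the selected atoms, and this projection is small on average. The number of learnable atoms varies from signal to signal, which is why Algorithm~1 thresholds at a fixed level. The algorithm in \cite{rs23} keeps the $S$ largest inner products instead.

\section{Main results}\label{sec:main}

\begin{theorem}[Eckart--Young theorem for sparse factorisations]\label{th:ey}
Let $\Phi$ be a random dictionary and $1\le S,L\le K$. Except with probability $3/K$, the following holds for all $0\le m\le K$, all $1\le r\le K$, all $\Psi\in\R^{d\times m}$ and all $(S,L)$-sparse pairs, whose distribution may depend on $\Phi$:
\begin{equation}\label{ey1}
\E\|\Phi x-\Psi z\|^2\ \ge\ \left(1-24\sqrt{\frac{(S+L)\log K}{d}\cdot\frac{m+r}{r}}\,\right)\tail_{r-1}(\Sigma_{x|z}).
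\end{equation}
In particular, if $0<\eta<1$ and
\begin{equation}\label{dim}
(S+L)\log K\le\eta^3d/1152,
\end{equation}
then
\begin{equation}\label{ey2}
\E\|\Phi x-\Psi z\|^2\ \ge\ (1-\eta)\tail_{\eta m}(\Sigma_{x|z})\ \ge\ (1-\eta)\tail_{(1+\eta)m}(\E xx^*).
\end{equation}
\end{theorem}

For uncorrelated coefficients this determines the optimal error and constrains all near-optimal codes.

\begin{corollary}\label{cor:opt}
Let $\Phi$ satisfy the conclusion of Theorem~\ref{th:ey}, let \eqref{dim} hold with $\eta\le1/2$, and let $L\ge S$ and $1\le m<K$. Assume that $x$ is $S$-sparse with $\E xx^*=D_\lambda$, where $\lambda_1\ge\ldots\ge\lambda_K>0$.
\begin{enumerate}[label=(\alph*)]
\item We have $(1-\eta)\,\tau((1+\eta)m)\le\OPT(m,L)\le\tau(m)$. If moreover $2m\le K$ and $\lambda_{m+1}\le\kappa\lambda_{2m}$, then
\[
\big(1-(1+\kappa)\eta\big)\,\tau(m)\le\OPT(m,L)\le\tau(m).
\]
\item Let $(x,z)$ be an $(S,L)$-sparse pair with $\E\|\Phi x-\Psi z\|^2\le(1+\eta)\tau(m)$ for some $\Psi\in\R^{d\times m}$. Set $\rho_k=\min_w\E(x_k-\ip{w}{z})^2/\lambda_k$. Then for every $n$ with $\lambda_n>\lambda_m$,
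\[
\sum_{k\le n}\rho_k\le\eta\cdot\frac{4\tau(m)+m\lambda_n}{\lambda_n-\lambda_m}.
\]
\end{enumerate}
\end{corollary}

In the next theorem $\Phi$ is deterministic and the atoms may be labelled in any order, so $[m]$ stands for an arbitrary set of $m$ atoms. We write $D=\diag(\pi_1,\ldots,\pi_m)$ and
\begin{gather*}
\nu=\|\Phi D_{\sqrt\pi}\|,\qquad \bar\pi=\sum_{k>m}\pi_k,\qquad \pi_\star=\min\{\pi_1,\ldots,\pi_m,\bar\pi\},\\
\Lambda=K/\pi_\star,\qquad \ell=\log\Lambda,\qquad \delta_\star=\nu\sqrt{\bar\pi/S}.
\end{gather*}

\begin{theorem}[Partial convergence]\label{th:alg}
There are universal constants $c_0,C>0$ with the following property. Let the signals follow Definition~\ref{def:sig}, let $1\le m<K$ and set $\delta_\circ=c_0\gamma/\sqrt\ell$. Assume that
\begin{equation}\label{conddico}
\nu\le\delta_\circ\qquad\text{and}\qquad\mu(\Phi)\le c_0\gamma/\ell,
\end{equation}
and that the initialisation $\Psi^{(0)}$ has normalised atoms and satisfies
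\begin{equation}\label{condinit}
\max_{k\le m}\|\psi^{(0)}_k-\phi_k\|\le\delta_\circ\qquad\text{and}\qquad\|(\Psi^{(0)}-\Phi_{[m]})D^{1/2}\|\le\delta_\circ .
\end{equation}
Run MOD or ODL as in Algorithm~1, with $N\ge CS^4\ell/(\gamma^4\pi_\star^3\delta_\star^2)$ fresh signals per iteration. Then for every $t\ge3\ell$, except with probability $t\Lambda^{-2}$, the $t$-th iterate $\Psi$ satisfies
\[
\max_{k\le m}\|\psi_k-\phi_k\|\le C\nu,\qquad\sum_{k\le m}\pi_k\|\psi_k-\phi_k\|^2\le C\nu^2\bar\pi,
\]
and the code $\hat x$ that Algorithm~1 assigns to a new signal $y$ satisfies
\begin{equation}\label{algerr}
\E\|y-\Psi\hat x\|^2\le(1+C\nu^2)\,\tau(m).
\end{equation}
\end{theorem}

Combining \eqref{algerr} with Corollary~\ref{cor:opt}(a) for $\lambda_k=\beta\pi_k$ turns local convergence into global optimality.

\begin{corollary}\label{cor:glob}
Let the assumptions of Corollary~\ref{cor:opt} and Theorem~\ref{th:alg} hold, with $\pi_1\ge\ldots\ge\pi_K$, $2m\le K$, $\pi_{m+1}\le\kappa\pi_{2m}$ and $(1+\kappa)\eta<1$. Then, with the probability stated in Theorem~\ref{th:alg}, the output of MOD and of ODL satisfies
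\[
\E\|y-\Psi\hat x\|^2\le\frac{1+C\nu^2}{1-(1+\kappa)\eta}\cdot\OPT(m,L).
\]
\end{corollary}

Before the proofs we explain what these statements say and which of their assumptions are needed.

\begin{description}[wide,labelindent=0pt]
\item[Finite data sets:] Applying \eqref{ey2} to an empirical distribution gives
\[
\|\Phi X-\Psi Z\|_F^2\ge(1-\eta)\sum_{i>(1+\eta)m}\sigma_i(X)^2
\]
for every $N$ and all $X\in\R^{K\times N}$, $Z\in\R^{m\times N}$ with $S$-sparse and $L$-sparse columns. The case $m=0$ is the lower restricted isometry bound. Although $\Phi X$ has rank at most $d$, sparse factorisations thus see almost the whole spectrum of $X$.

\item[Scaling law:] If $\pi_k\asymp(k+k_0)^{-a}$, then $\kappa$ is bounded, and Corollary~\ref{cor:opt}(a) gives $\OPT(m,L)=(1-o(1))\tau(m)$ whenever $2m\le K$, $L\geq S$ and $L\log K=o(d)$. For $a>1$ and $m\ge k_0$ this is proportional to $m^{1-a}$. Raising $L$ above $S$ within this range changes neither the exponent nor the leading constant.

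\item[Dictionary size:] Some slack in $m$ is necessary. Let $K=n(d+1)$ and split the atoms into blocks of size $d+1$. In each block there is almost surely a relation $\sum_ia_i\phi_i=0$ with all $a_i\ne0$. The $d$ partial sums $\psi_j=\sum_{i\le j}a_i\phi_i$ satisfy $a_j\phi_j=\psi_j-\psi_{j-1}$, where $\psi_0=\psi_{d+1}=0$. Hence $\OPT(nd,2S)=0$, although $\tau(nd)>0$.

\item[Sparsity level:] Let the coefficients be uncorrelated and $2L\le m\le e^d$. Append to $\Phi_{[m]}$ a total of $L$ groups of $\lfloor m/L\rfloor$ random atoms, and approximate $y-\Phi_{[m]}x_{[m]}$ greedily with one atom from each group. Each step multiplies the expected squared residual by at most $1-c\log(m/L)/d$, so
\[
\OPT(2m,S+L)\le e^{-cL\log(m/L)/d}\,\tau(m).
\]
The law therefore fails for power-law frequencies once $L\log(m/L)\gg d$. For fixed $\eta$, the bound on $L$ in \eqref{dim} has the optimal order whenever $\log(m/L)\asymp\log K$.

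\item[Generating dictionary:] For $\log K\le cd$, a random dictionary satisfies $\mu(\Phi)\le C\sqrt{\log K/d}$ and $\nu^2\le C(\|\pi\|_\infty+S/d)$ with probability $1-O(1/K)$, by concentration on the sphere and Chevet's inequality, \cite{ver18}. So it meets \eqref{conddico} if $\|\pi\|_\infty+S/d\le c\gamma^2/\ell$ and $\ell^3\le c\gamma^2d$.

Conversely, \eqref{conddico} cannot replace randomness in Theorem~\ref{th:ey}. Let $\Phi$ be the union of the standard basis and a block diagonal Hadamard basis with blocks of size $s\approx C\log^2K$. For uniform supports, $\gamma=1$ and $S\le cd/\log K$, it satisfies \eqref{conddico}. Yet $\OPT(d,sS)=0$, while $\tau(d)=S/2$.

\item[Near-optimal codes:] Let $\lambda_k\propto k^{-a}$ with $a>1$, and let $\sqrt\eta\,m\geq1$. Taking $n\approx(1-\sqrt\eta)m$ in Corollary~\ref{cor:opt}(b) gives $\frac1m\sum_{k\le m}\rho_k=O_a(\sqrt\eta)$. So most of the leading coefficients are nearly linear functions of any near-optimal code. In contrast, linear functions of $y$ can explain only $d$ of them in total. The atoms themselves are not determined for $L\ge2S$, since a pair $\phi_j,\phi_k$ can be replaced by $\phi_j\pm\phi_k$.

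\item[Initialisation and number of signals:] Theorem~\ref{th:alg} places no restriction on the share of the energy in the missing atoms. The conditions \eqref{conddico} and the sample size have the same form as in \cite{rs23}, but involve $\pi_\star$ instead of the frequency of the rarest generating atom. The radius in \eqref{condinit} is $1/\sqrt\ell$, compared with $1/\ell$ there. We do not treat the far away, diagonally dominant initialisations that are also covered in \cite{rs23}. Since the theorem applies to any set of $m$ atoms, an initialisation near rare atoms stays near them.
\end{description}

\begin{proof}[Proof of Theorem~\ref{th:ey}]
Let $\mathcal V(m,r)$ be the set of all subspaces $V=X\ker Z\subseteq\R^K$, where $X\in\R^{K\times(m+r)}$ has $S$-sparse columns, $Z\in\R^{m\times(m+r)}$ has $L$-sparse columns and rank $m$, and $X$ is injective on $\ker Z$. These subspaces have dimension $r$. By Lemma~\ref{lem:sub}, except with probability $3/K$, for all $m,r$ and all $V\in\mathcal V(m,r)$,
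\begin{equation}\label{sub}
\|\Phi P_V\|_F^2\ge r(1-24\xi),\qquad\text{where}\quad\xi^2=\frac{(S+L)(m+r)\log K}{dr}.
\end{equation}
Fix such a $\Phi$ and write $\Sigma=\Sigma_{x|z}$. We may assume $24\xi<1$. Since $\E[(x-Wz)z^*]=0$,
\[
\E\|\Phi x-\Psi z\|^2=\tr(\Phi\Sigma\Phi^*)+\E\|(\Phi W-\Psi)z\|^2\ge\tr(\Phi\Sigma\Phi^*).
\]
If $\E zz^*$ is singular, we keep only a maximal set of coordinates of $z$ that are linearly independent as random variables. This preserves $\Sigma$ and the sparsity of $z$, and it decreases $m$ and $\xi$. So we can assume that $\E zz^*$ is invertible. Then Lemma~\ref{lem:vol} and \eqref{sub} give \eqref{ey1}.

For \eqref{ey2} take $r=\lfloor\eta m\rfloor+1$. Then $(m+r)/r\le2/\eta$, so \eqref{dim} gives $24\xi\le\eta$. Finally, $\E xx^*-\Sigma=W\E[zz^*]W^*$ has rank at most $m$. By Weyl's inequality the $i$-th eigenvalue of $\Sigma$ is at least the $(i+m)$-th eigenvalue of $\E xx^*$.
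\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
(a) The choice $\Psi=\Phi_{[m]}$, $z=x_{[m]}$ has error $\tau(m)$. For any $\Psi$, an optimal code can be chosen of the form $\Psi_J^\dagger y$ with $|J|\le L$. It has finite second moments, so \eqref{ey2} gives the lower bound. Under the additional assumptions,
\[
\tau(m)-\tau((1+\eta)m)\le\eta m\lambda_{m+1}\le\eta\kappa m\lambda_{2m}\le\eta\kappa\,\tau(m).
\]
(b) Let $\Sigma=\Sigma_{x|z}$, so that $\rho_k=\Sigma_{kk}/\lambda_k\in[0,1]$. The matrix $\Id-D_\lambda^{-1/2}\Sigma D_\lambda^{-1/2}$ lies between $0$ and $\Id$ and has rank at most $m$. Its trace is thus at most $m$, which means $\sum_{k>m}(1-\rho_k)\le\sum_{k\le m}\rho_k$.

Let $T$ be diagonal with $T_{kk}^2=\min\{1,\lambda_n/\lambda_k\}$. The eigenvalues of $T\Sigma T$ are bounded by the corresponding ones of $\Sigma$. They are also bounded by $\lambda_n$, because $\Sigma\preceq D_\lambda$. Therefore
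\begin{align*}
\tail_{\eta m}(\Sigma)+\eta m\lambda_n\ge\tr(T\Sigma T)
&=\sum_{k\le m}\min\{\lambda_k,\lambda_n\}\rho_k+\tau(m)-\sum_{k>m}\lambda_k(1-\rho_k)\\
&\ge\tau(m)+(\lambda_n-\lambda_m)\sum_{k\le n}\rho_k .
\end{align*}
By \eqref{ey2} we have $\tail_{\eta m}(\Sigma)\le\frac{1+\eta}{1-\eta}\tau(m)\le(1+4\eta)\tau(m)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Here and in Lemmas~\ref{lem:thr} and \ref{lem:four}, $c_0$ is taken sufficiently small. We have $\nu^2\ge\|\pi\|_\infty\ge\max\{S/K,\pi_\star\}$. Together with \eqref{conddico} this shows that $\Lambda\ge c_0^{-2}$ is large and that
\begin{equation}\label{poly}
S\le K\le\Lambda,\qquad \pi_\star\ge\Lambda^{-1},\qquad\beta\ge\gamma^2\ge\nu^2\ge\delta_\star^2\ge\Lambda^{-1}.
\end{equation}
For a current guess $\Psi$ with normalised atoms, set $\Delta=\Psi-\Phi_{[m]}$ and
\[
\eps=\max_{k\le m}\|\psi_k-\phi_k\|,\qquad\chi=\nu+\|\Delta D^{1/2}\|,\qquad\mathcal E=\|\Delta D^{1/2}\|_F^2 .
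\]
We call $\Psi$ \emph{admissible} if $\eps\le100\delta_\circ$ and $\|\Delta D^{1/2}\|\le\delta_\circ$. The initialisation is admissible. As in \cite{rs23}, we express both updates through
\[
A=\frac1{\beta N}Y\hat X^*\qquad\text{and}\qquad B=\frac1{\beta N}\hat X\hat X^*,
\]
and we write $\Xi=A-\Phi_{[m]}D$ and $B^\circ=B-\diag(B)$. Let $\vartheta=10^{-3}$. For admissible $\Psi$, Lemma~\ref{lem:four} provides numbers $g_k\geq0$ with
\begin{equation}\label{gk}
g_k\le7\chi+2\eps^2,\qquad\sum_{k\le m}\pi_kg_k^2\le8(\eps^2+4\chi^2)\mathcal E+34\chi^2\bar\pi,
\end{equation}
such that, except with probability $\Lambda^{-2}$, for all $k\le m$,
\begin{equation}\label{four}
\begin{aligned}
\|\Xi D^{-1/2}\|&\le5\vartheta\nu, &\qquad \|D^{-1/2}BD^{-1/2}-\Id\|&\le10\vartheta,\\
\|\Xi e_k\|&\le\pi_kg_k, &\qquad \|D^{-1/2}B^\circ e_k\|&\le\pi_kg_k .
\end{aligned}
\end{equation}

\paragraph{MOD and ODL:}
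By \eqref{four}, $B$ is positive definite. The MOD update $U=AB^{-1}$ satisfies $U\diag(B)=A-UB^\circ$, and the ODL update is a positive multiple of $A-\Psi B^\circ$. So in both cases the output is obtained by normalising the columns of
\[
\bar\Psi:=(A-UB^\circ)D^{-1}=\Phi_{[m]}+(\Xi-UB^\circ)D^{-1},
\]
with $U=AB^{-1}$ for MOD and $U=\Psi$ for ODL. In both cases $\|UD^{1/2}\|\le2\chi$. For ODL this is the triangle inequality, and for MOD
\[
\|UD^{1/2}\|\le\|AD^{-1/2}\|\cdot\|(D^{-1/2}BD^{-1/2})^{-1}\|\le\frac{1+5\vartheta}{1-10\vartheta}\,\nu .
\]
Removing the diagonal of a matrix at most doubles its norm, so $\|D^{-1/2}B^\circ D^{-1/2}\|\le20\vartheta$. Hence
\[
\|(\bar\Psi-\Phi_{[m]})D^{1/2}\|\le5\vartheta\nu+40\vartheta\chi\le\chi/20,\qquad
\|\bar\psi_k-\phi_k\|\le(1+2\chi)g_k\le2g_k .
\]

\paragraph{Normalisation:}
Normalising $\bar\psi_k$ at most doubles its distance to the unit vector $\phi_k$, so the new atom is within $4g_k$ of $\phi_k$. For small $c_0$, all normalising factors are within $1/10$ of one. The new weighted operator norm distance is therefore at most $1.1\chi/20+\nu/10\le\chi/2$. Marking the new quantities with a plus and using \eqref{gk}, we get
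\begin{equation}\label{rec}
\chi^+\le\frac\chi2+\nu,\qquad\eps^+\le28\chi+8\eps^2\le28\chi+\frac\eps2,\qquad\mathcal E^+\le\frac{\mathcal E}2+544\chi^2\bar\pi .
\end{equation}
Since $\chi\le2\delta_\circ$, we have $\chi/2\le\delta_\circ$ and $28\chi+8\eps^2\le100\delta_\circ$. So the output is admissible again.

\paragraph{Iteration:}
As the signals are fresh, \eqref{rec} holds in each of the first $t$ iterations except with probability $t\Lambda^{-2}$. After $\lceil\ell\rceil$ iterations we have $\chi\le2\nu+2^{-\ell}\le3\nu$, and this bound persists. Admissible dictionaries satisfy $\eps\le1$ and $\mathcal E\le S$. For $t\ge3\ell$ we have $2^{-(t-\lceil\ell\rceil)}\le\Lambda^{-1}\le\delta_\star^2$. Thus \eqref{rec} gives $\eps\le C\nu$ and $\mathcal E\le S\delta_\star^2+C\nu^2\bar\pi\le C\nu^2\bar\pi$.

Finally, by Lemma~\ref{lem:thr}, except with probability $\Lambda^{-6}$ the vector $\Psi\hat x$ is the projection of $y$ onto the span of $\Psi_{I\cap[m]}$. In that case $\|y-\Psi\hat x\|\le\|y-\Psi x_{[m]}\|$, and in any case $\|y-\Psi\hat x\|\le\|y\|\le S$. Since the coefficients are uncorrelated,
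\[
\E\|y-\Psi\hat x\|^2\le\beta(\mathcal E+\bar\pi)+S^2\Lambda^{-6}\le(1+C\nu^2)\beta\bar\pi,
\]
where we used \eqref{poly}. This is \eqref{algerr}.
\end{proof}

\section{Discussion}\label{sec:disc}

For random generating dictionaries and sparsity levels well below $d/\log K$, overcompleteness gives a learner with too few atoms almost no advantage. Whatever it does, it pays essentially the tail of the spectrum of the coefficients. In the non-uniform model with regularly decaying frequencies, MOD and ODL reach this bound from a suitable initialisation.

The lower bound is global and needs no signal model, but it does need a random dictionary. We do not know whether a restricted isometry property of sufficiently high order could take the place of randomness, or whether $\eta^3$ is the right power in \eqref{dim}. For correlated coefficients the bound remains valid but need not be attained, since the principal components of $x$ need not form a sparse code.

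The convergence result is local and noiseless, and it does not cover thresholding that always selects $S$ atoms. It also does not explain how an algorithm finds the most frequent atoms in the first place. Replacement and pruning strategies such as those in \cite{ps23} are natural candidates, and Corollary~\ref{cor:opt} provides the benchmark for judging them.

\appendix

\section{Proofs of the four lemmas}\label{app:lem}

The first lemma passes from an arbitrary distribution to $m+r$ signals. It adapts volume sampling, \cite{drvw06}, and the bound on ratios of symmetric polynomials used in \cite{gs12}.

\begin{lemma}\label{lem:vol}
Let $\Phi$ be any matrix with $K$ columns such that $\|\Phi P_V\|_F^2\ge ar$ for some $a\geq0$ and all $V\in\mathcal V(m,r)$. Then every $(S,L)$-sparse pair with invertible $\E zz^*$ satisfies
\[
\tr(\Phi\Sigma_{x|z}\Phi^*)\ge a\cdot\tail_{r-1}(\Sigma_{x|z}).
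\]
\end{lemma}

\begin{proof}
Write $\Sigma=\Sigma_{x|z}$, with eigenvalues $\lambda_i$. We may assume $\tail_{r-1}(\Sigma)>0$, so that $s_{r-1}(\Sigma)>0$. Let the columns of $X$ and $Z$ be $n=m+r$ independent copies of $(x,z)$. For positive definite $M\in\R^{K\times K}$ and $T\subseteq[K]$ with $|T|=r$, let $F_T$ consist of the rows of $M^{1/2}(X-WZ)$ indexed by $T$. Define
\[
w(M)=\sum_{|T|=r}\det\begin{pmatrix}Z\\F_T\end{pmatrix}^2 .
\]
For i.i.d.\ vectors $v_1,\ldots,v_n\in\R^n$, expanding both determinants gives $\E\det(v_1,\ldots,v_n)^2=n!\det\E[v_1v_1^*]$. In our case the second moment matrix is block diagonal, because $\E[(x-Wz)z^*]=0$. Summing over $T$ yields
\begin{equation}\label{Ew}
\E w(M)=n!\,\det(\E zz^*)\cdot s_r(\Sigma^{1/2}M\Sigma^{1/2}).
\end{equation}

If $Z$ has rank less than $m$, then $w(M)=0$. Otherwise let the columns of $O\in\R^{n\times r}$ be an orthonormal basis of $\ker Z$. Completing it to an orthonormal basis of $\R^n$ makes the stacked matrix block triangular, so its squared determinant is $\det(ZZ^*)\det(F_TO)^2$. As $(X-WZ)O=XO$, the Cauchy--Binet formula gives
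\[
w(M)=\det(ZZ^*)\det(O^*X^*MXO).
\]
Hence $w(\Id)>0$ implies $V=X\ker Z\in\mathcal V(m,r)$. If the columns of $O_V$ are an orthonormal basis of $V$, then for $t>0$,
\[
w(\Id+t\Phi^*\Phi)=w(\Id)\det(\Id+tO_V^*\Phi^*\Phi O_V)\ge w(\Id)\,(1+t\|\Phi P_V\|_F^2)\ge w(\Id)\,(1+tar).
\]
The outer inequality is trivial when $w(\Id)=0$. Taking expectations and using \eqref{Ew}, we get
\[
s_r(\Sigma+tH)\ge(1+tar)\,s_r(\Sigma),\qquad\text{where}\quad H=\Sigma^{1/2}\Phi^*\Phi\Sigma^{1/2}.
\]
Both sides agree at $t=0$, so we can compare their derivatives there. In an eigenbasis of $\Sigma$ this gives
\[
ar\,s_r(\Sigma)\le\sum_{|T|=r}\sum_{i\in T}H_{ii}\prod_{j\in T\setminus\{i\}}\lambda_j\le s_{r-1}(\Sigma)\tr H .
\]
On the other hand,
\[
r\,s_r(\Sigma)=\sum_{|T|=r-1}\Big(\prod_{j\in T}\lambda_j\Big)\sum_{i\notin T}\lambda_i\ge s_{r-1}(\Sigma)\tail_{r-1}(\Sigma).
\]
Since $\tr H=\tr(\Phi\Sigma\Phi^*)$, the claim follows.
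\end{proof}

The subspace $X\ker Z$ has no uniformly Lipschitz dependence on $X$ and $Z$, so we cannot construct a net by discretising the parameters. Instead we count sign patterns of polynomials. Counting algebraic degrees of freedom in this way is familiar from matrix rigidity, \cite{val77}.

\begin{lemma}\label{lem:sub}
For a random dictionary, except with probability $3/K$, inequality \eqref{sub} holds for all $0\le m\le K$, $1\le r\le K$ and $V\in\mathcal V(m,r)$.
\end{lemma}

\begin{proof}
We may assume $\log K\le d$, since otherwise $\xi>1$. Fix $m,r$ and set $n=m+r$ and $p=(S+L)n$, so that $2\le p\le4K^2$.

We first construct a net. There are at most $K^p$ ways to list $S$ positions for each column of $X$ and $L$ positions for each column of $Z$, allowing repetitions. For each list, the entries of $X$ and $Z$ are linear in $p$ real parameters. Whenever $(X,Z)$ defines some $V\in\mathcal V(m,r)$, the matrix
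\[
\mathcal K=\begin{pmatrix}X^*X&Z^*\\Z&0\end{pmatrix}\quad\text{is invertible and}\quad P_V=\begin{pmatrix}X&0\end{pmatrix}\mathcal K^{-1}\begin{pmatrix}X&0\end{pmatrix}^* .
\]
Indeed, the equations $X^*Xu+Z^*v=X^*g$ and $Zu=0$ say that $Xu\in V$ and $g-Xu\perp V$. For $g=0$ they force $u=0$ and then $v=0$. By Cramer's rule $(P_V)_{ij}=f_{ij}/f$, where $f=\det\mathcal K$ and $f_{ij}$ are polynomials of degree at most $2(n+m)\le6K$ in the parameters.

Consider the polynomials
\[
ff_{ij}-hK^{-3}f^2,\qquad i,j\in[K],\quad h\in\mathbb Z,\quad|h|\le K^3 .
\]
Their number lies between $p$ and $3K^5$, and their degree is at most $12K$. By (T1) they have at most $(8e\cdot36K^6)^p\le K^{16p}$ sign patterns. The entries of a projection lie in $[-1,1]$. So two projections with the same list and the same sign pattern differ by at most $K^{-3}$ in each entry, and by at most $K^{-2}$ in operator norm. Choosing one representative for each list and pattern gives a deterministic $K^{-2}$-net in $\mathcal V(m,r)$ with at most $K^{17p}$ elements.

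Now write $\Phi=GR^{-1}$, where $G$ has i.i.d.\ $N(0,1/d)$ entries and $R$ is the diagonal matrix of its column norms. By (T2), except with probability $1/K$,
\[
\|R\|^2\le1+7\sqrt{\log K/d}\le8 .
\]
For fixed $V$, the variable $d\|GP_V\|_F^2$ is chi-squared with $dr$ degrees of freedom. We apply (T2) with $u=20p\log K\ge(17p+3)\log K$ and take a union bound over the net and the at most $2K^2$ pairs $(m,r)$. Except with probability $2/K$, all net elements then satisfy $\|GP_V\|_F^2\ge r(1-9\xi)$.

Passing to an arbitrary $V\in\mathcal V(m,r)$ changes $\tr(GP_VG^*)$ by at most $\|G\|_F^2K^{-2}\le8/K\le8r\xi$. So $\|GP_V\|_F^2\ge r(1-17\xi)$ on all of $\mathcal V(m,r)$.

Finally, $V'=R^{-1}V$ also belongs to $\mathcal V(m,r)$, because rescaling the rows of $X$ preserves sparsity. With orthonormal bases of $V$ and $V'$ we have $R^{-1}O_V=O_{V'}T$, where all singular values of $T$ are at least $1/\|R\|$. Therefore
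\[
\|\Phi P_V\|_F^2=\|GO_{V'}T\|_F^2\ge\frac{\|GP_{V'}\|_F^2}{\|R\|^2}\ge r\,\frac{\max\{1-17\xi,0\}}{1+7\xi}\ge r(1-24\xi).\qedhere
\]
\end{proof}

For the last two lemmas we assume the hypotheses of Theorem~\ref{th:alg} and use the notation of its proof. For a support $I$ we set $J=I\cap[m]$. Let $\mathcal G$ be the set of supports with $\|\Phi_I^*\Phi_I-\Id\|\le\vartheta$ and $\|\Delta_J\|\le\vartheta$. On $\mathcal G$, the singular values of $\Psi_J$ lie in $[1-2\vartheta,1+2\vartheta]$. The first of the two lemmas follows the thresholding analysis in \cite{rs23}.

\begin{lemma}\label{lem:thr}
Let $\Psi$ be admissible. Except with probability $\Lambda^{-6}$ over the signal, $I\in\mathcal G$ and the code $\hat x$ equals $\Psi_J^\dagger y$ on $J$ and zero elsewhere.
\end{lemma}

\begin{proof}
By (T4) and by (T5) applied to $(\Delta,0)$, we have $\P(I\notin\mathcal G)\le218K\Lambda^{-c/c_0}$.

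Set $t=c_0\gamma^2/\ell$ and fix $j\le m$. Consider the row vector with entries $\ip{\phi_j}{\phi_k}$ for $k\ne j$ and zero for $k=j$. Its entries are bounded by $\mu(\Phi)$ and its weighted norm by $\nu$. By (T5), except with probability $2\Lambda^{-1/c_0}$ we have $\sum_{k\in I\setminus\{j\}}\ip{\phi_j}{\phi_k}^2\le t$. If also $I\in\mathcal G$, then
\[
\sum_{k\in I\setminus\{j\}}\ip{\psi_j}{\phi_k}^2\le2t+2\eps^2\|\Phi_I\|^2\le3t .
\]
For such $I$, Hoeffding's inequality over the signs shows that $|\sum_{k\in I\setminus\{j\}}\ip{\psi_j}{\phi_k}x_k|<\gamma/4$, except with probability $2\Lambda^{-1/(96c_0)}$.

For small $c_0$, the failure probabilities for all $j$ add up to at most $\Lambda^{-6}$. Outside these events, $|\ip{\psi_j}{y}|<\gamma/4$ for $j\notin J$, and $|\ip{\psi_j}{y}|\ge(1-\eps^2/2)\gamma-\gamma/4\ge\gamma/2$ for $j\in J$. So thresholding selects $J$. The code is not discarded, because $|J|\le S$ and $\|\Psi_J^\dagger\|\le2$.
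\end{proof}

\begin{lemma}\label{lem:four}
Let $\Psi$ be admissible. There are numbers $g_k\geq0$ satisfying \eqref{gk} such that \eqref{four} holds for all $k\le m$, except with probability $\Lambda^{-2}$ over the batch of signals.
\end{lemma}

\begin{proof}
Let $Q=\Phi-(\Psi,0)$, with columns $q_k$. Then $\|\Psi D^{1/2}\|\le\chi$ and $\|QD_{\sqrt\pi}\|\le\chi$. For $k\le m$ we have $\|q_k\|\le\eps$ and $\ip{\psi_k}{q_k}=-\|q_k\|^2/2$, and for $k>m$ we have $q_k=\phi_k$.

\emph{An idealised code.} For $I\in\mathcal G$, let $M\in\R^{m\times K}$ equal $\Psi_J^\dagger Q_I$ on $J\times I$ and zero elsewhere. For $I\notin\mathcal G$, let $M=0$. On $\mathcal G$ we have $Q_I=(-\Delta_J,\Phi_{I\setminus J})$ and $\|\Psi_J^*\Phi_{I\setminus J}\|\le\vartheta+\vartheta\sqrt{1+\vartheta}$. Hence always $\|M\|\le4\vartheta$.

With $E=(\Id_m,0)\in\R^{m\times K}$ define $\tilde x=(E+M)x$. Since $y=\Psi_Jx_J+Q_Ix_I$, Lemma~\ref{lem:thr} shows that $\hat x=\tilde x$ except with probability $\Lambda^{-6}$. Averaging first over signs and magnitudes gives
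\[
\beta^{-1}\E[y\tilde x^*]=\Phi_{[m]}D+\E[\Phi M^*],\qquad\beta^{-1}\E[\tilde x\tilde x^*]=D+\E F,
\]
where $F=EM^*+ME^*+MM^*$. The matrix $F$ is supported on $J\times J$ and satisfies $\|F\|\le9\vartheta$.

\emph{Rows and columns of $M$.} Write $\E_k$ for the expectation conditional on $k\in I$. By (T3), $\P(j\in I\mid k\in I)\le\pi_j$ for $j\ne k$. For $I\in\mathcal G$ and $k\in I$ we have $\|Me_k\|^2\le2\|\Psi_J^*q_k\|^2$. Therefore
\begin{equation}\label{cols}
\E_k\|Me_k\|^2\le(\eps^2/2+2\chi^2)\|q_k\|^2\quad(k\le m),\qquad\E_k\|Me_k\|^2\le2\chi^2\quad(k>m).
\end{equation}
For $I\in\mathcal G$ and $k\in J$, put $v=e_k-\Psi_J^*\psi_k\in\R^J$. Then $(\Psi_J^*\Psi_J)^{-1}e_k=e_k+(\Psi_J^*\Psi_J)^{-1}v$, and multiplying by $Q_I^*\Psi_J$ gives
\[
\|M^*e_k\|\le\|Q_I^*\psi_k\|+\|M\|\cdot\|v\| .
\]
We have $\E_k\|Q_I^*\psi_k\|^2\le\eps^4/4+\chi^2$. As $v$ vanishes at $k$, we also have $\E_k\|v\|^2\le\chi^2$. For $k\le m$ define
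\[
h_k^2=\E_k\big[\|Me_k\|^2+\|M^*e_k\|^2\big]\qquad\text{and}\qquad g_k=2h_k+\delta_\star .
\]
The bounds above give $h_k^2\le\eps^4+6\chi^2$. Moreover, by \eqref{cols},
\[
\sum_{k\le m}\pi_kh_k^2\le2\,\E\|M\|_F^2\le(\eps^2+4\chi^2)\mathcal E+4\chi^2\bar\pi .
\]
Since $\delta_\star\le\nu\le\chi$ and $S\delta_\star^2=\nu^2\bar\pi$, both parts of \eqref{gk} follow.

\emph{The four inequalities in expectation.} For a unit vector $b\in\R^m$ let $\tilde b$ be the restriction of $D^{-1/2}b$ to $J$, so that $\E\|\tilde b\|^2=1$. For a unit vector $a\in\R^d$ we have $\E\|\Phi_I^*a\|^2\le\nu^2$. By the Cauchy--Schwarz inequality and the symmetry of $F$,
\[
\|\E[\Phi M^*]D^{-1/2}\|\le4\vartheta\nu\qquad\text{and}\qquad\|D^{-1/2}\E[F]D^{-1/2}\|\le9\vartheta .
\]
The vector $M^*e_k$ is supported on $I$ and vanishes unless $k\in I$ and $I\in\mathcal G$. So $\|\E[\Phi M^*]e_k\|\le2\pi_kh_k$.

Next, $\|Fe_k\|\le\|Me_k\|+(1+4\vartheta)\|M^*e_k\|$, so $\E_k\|Fe_k\|^2\le4h_k^2$. Let $F^\circ=F-\diag(F)$. For a unit vector $b$, by (T3),
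\[
|b^*D^{-1/2}\E[F^\circ]e_k|\le\pi_k\Big(\E_k\sum_{j\in J\setminus\{k\}}\frac{b_j^2}{\pi_j}\Big)^{1/2}\big(\E_k\|Fe_k\|^2\big)^{1/2}\le2\pi_kh_k .
\]

\emph{Sampling error.} Set $\zeta=\vartheta\delta_\star\pi_\star^{3/2}$, which is at least $\vartheta\Lambda^{-2}$ by \eqref{poly}. The matrices $y\hat x^*$, $\hat x\hat x^*$, $y\tilde x^*$ and $\tilde x\tilde x^*$ have Frobenius norm at most $4S^2$. Replacing $\tilde x$ by $\hat x$ thus changes each of the two normalised expectations by at most $8S^2\beta^{-1}\Lambda^{-6}\le\zeta/2$.

By (T6) and the assumption on $N$, except with probability $\Lambda^{-2}$ both $A$ and $B$ are within $\zeta/2$ of their means in Frobenius norm. On this event
\[
\|\Xi-\E[\Phi M^*]\|_F\le\zeta\qquad\text{and}\qquad\|B-D-\E F\|_F\le\zeta .
\]
Finally, $\zeta\pi_\star^{-1/2}\le\min\{\vartheta\nu,\pi_k\delta_\star\}$ and $\zeta/\pi_\star\le\vartheta$. Adding these errors to the four bounds in expectation gives \eqref{four}.
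\end{proof}

\section{Technical results}\label{app:tech}

We used the following known results. In (T3)--(T5) the support $I$ is drawn as in Definition~\ref{def:sig}.

\begin{enumerate}[label=(T\arabic*)]
\item \emph{Sign patterns}, \cite{war68}, \cite[Section 5]{alon95}. A list of $n\ge p$ real polynomials of degree at most $q$ in $p$ variables attains at most $(8eqn/p)^p$ sign vectors in $\{-1,0,1\}^n$.

\item \emph{Chi-squared tails}, \cite{lm00}. If $Y$ is chi-squared with $n$ degrees of freedom and $u>0$, then each of the events $Y\le n-2\sqrt{nu}$ and $Y\ge n+2\sqrt{nu}+2u$ has probability at most $e^{-u}$.

\item \emph{Inclusion probabilities}, \cite{rs22}, as restated in \cite{rs23}. We have $p_k\le\frac65\pi_k$, and $\P(\{j,k\}\subseteq I)\le\pi_j\pi_k$ for $j\ne k$.

\item \emph{Conditioning of random subdictionaries}, \cite[Theorem 3.1]{rs21}. For $0<\vartheta<1$,
\[
\P(\|\Phi_I^*\Phi_I-\Id\|>\vartheta)\le216K\exp\Big(-\min\Big\{\frac{\vartheta^2}{4e^2\|\Phi D_p\Phi^*\|},\frac{\vartheta}{2\mu(\Phi)}\Big\}\Big).
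\]
By (T3), $\|\Phi D_p\Phi^*\|\le2\nu^2$.

\item \emph{Norms of random submatrices.} For $H\in\R^{n\times K}$ with columns of norm at most $b$, and for $t>0$ with $t\ge2e^2\|HD_{\sqrt\pi}\|^2$,
\[
\P(\|H_I\|^2\ge t)\le2n\exp(-t/b^2).
\]
As in \cite{rs23}, this combines (T3) with two facts. First, an increasing event is at most twice as likely under rejective sampling as under independent sampling with probabilities $p_k$, \cite[Lemma 3.5]{rs21}. Second, under independent sampling the matrix Chernoff inequality, \cite{tr12}, bounds the probability by $n(e\|HD_pH^*\|/t)^{t/b^2}$.

\item \emph{Hoeffding's inequality in Hilbert space}, \cite{pin94}. Independent centred vectors $v_1,\ldots,v_N$ with $\|v_n\|\le b$ satisfy $\P(\|\frac1N\sum_nv_n\|\ge t)\le2\exp(-Nt^2/(2b^2))$.
\end{enumerate}

\end{document}
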